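\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ppcd}{\text{PPCD}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mach}{\mathcal{C}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\sinit}{s_{\mathrm{in}}}
\newcommand{\sfin}{s_{\mathrm{fin}}}
\newcommand{\im}{\mathrm{i}}

\begin{document}

\title{Exact Deadline Analysis of Stable Planar Probabilistic Piecewise Constant Derivative Systems Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deadline Analysis of Planar $\ppcd$}
\institute{}
\maketitle

\begin{abstract}
Das and Prabhakar gave exact algorithms for absolute stability and, under irreducibility and aperiodicity, almost sure stability of \emph{Planar Probabilistic Piecewise Constant Derivative Systems (Planar $\ppcd$)}. We show that exact analysis cannot be extended from eventual convergence to \emph{convergence by a deadline}. Our systems are rational and absolutely stable. They model a robot that spirals to the origin and, once in every lap, draws its heading and speed independently from a finite list. For each rational $\theta\in(0,1)$, it is undecidable whether such a robot arrives by time $1$ with probability at least $\theta$. If the deadline and the threshold are the input, the problem is undecidable for one fixed robot. It is also undecidable whether one robot is at least as likely as another to meet every deadline. These results concern exact comparison, as the probabilities can be approximated to any precision. The proof simulates a counter machine in the Fourier coefficients of the arrival time.
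\end{abstract}

\section{Introduction}
A stable Stochastic Hybrid System (SHS) converges to its equilibrium, but stability does not say when it gets there. In applications one often needs the system to arrive by a given time with a given probability. This question is particularly natural for \emph{Probabilistic Piecewise Constant Derivative Systems ($\ppcd$)}, in which each mode has a constant velocity and the next mode is drawn at random on the boundary of a cone. Such a system does not slow down near the origin. An execution that contracts geometrically therefore reaches the origin at a finite time $T$, which we call its \emph{settling time}.

Das and Prabhakar~\cite{DP21} reduced a planar $\ppcd$ to a finite weighted Markov chain, called its quotient. From the quotient they decide absolute stability and, when it is irreducible and aperiodic, almost sure stability. The duration of a transition is a fixed multiple of the current distance from the origin, so one additional label per edge of the quotient determines the distribution of $T$. One may thus hope for an exact algorithm for deadlines as well.

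We show that there is none. Our lower bounds hold for a variant of the faulty robot of~\cite{DP21} that has rational data, is absolutely stable, and is deterministic in three of the four quadrants. In the fourth, it draws a heading and a speed from a finite list, independently of the past. For these robots, the following problems are undecidable (Theorem~\ref{thm:main}).
\begin{enumerate}
\item Given a robot, is $\Pr[T\le 1]\ge\theta$? Here $\theta$ is any fixed rational in $(0,1)$.
\item Given rationals $t$ and $\theta$, is $\Pr[T\le t]\ge\theta$? Here the robot is one particular robot that we construct.
\item Given two robots, is $\Pr[T_1\le t]\ge\Pr[T_2\le t]$ for all $t$?
\end{enumerate}
On the other hand, for these robots one can decide whether $\Pr[T\le t]$ is $0$ or $1$, and approximate it to any precision. If overlapping cones are allowed in place of the quadrants, and the deadline in the first problem is part of the input, the lower bounds also hold for unit speed systems with an irreducible and aperiodic quotient (Corollary~\ref{cor:unit}).

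Undecidability proofs for hybrid systems usually make an execution follow a computation, with guards testing the counters. This is not available to us, because the random choices of the robot are independent and identically distributed, and no guard reads the time or the distance from the origin. Our approach is to simulate the machine on the \emph{frequencies} of the settling time. After an affine change of scale, its Fourier coefficient at an integer $k$ is a linear combination of coefficients at rational multiples of $k$. The headings determine the multipliers. The distribution of the speed for a given heading acts as a filter, which can test $k$ for divisibility. Multiplication and divisibility tests suffice to run a counter machine on the prime exponents of $k$. We arrange that the distribution function is exactly linear on an interval if the machine has no accepting run, and that otherwise it departs from this line at rational points that we can compute.

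Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:case} describes the robot. Section~\ref{sec:prelim} introduces perpetuities, which are the random series that arise as settling times. Section~\ref{sec:analysis} contains the simulation and the reductions. Section~\ref{sec:ppcd} transfers them to planar $\ppcd$, and Section~\ref{sec:conc} lists what remains open.

\section{Related Work}\label{sec:related}
For non-probabilistic piecewise constant derivative systems, reachability is decidable in the plane and undecidable in dimension three~\cite{AMP95}. Stability of rectangular switched systems is decidable in the plane and undecidable in dimension five~\cite{PV13}. In the probabilistic setting, the exact planar analysis of~\cite{DP21} was followed by a sufficient criterion in higher dimensions~\cite{DP23}, and reachability is undecidable for SHS whose guards test several variables~\cite{BBRRV20}. Gamarnik~\cite{Gam02} proved that stationary probabilities of stable constrained random walks cannot be compared exactly with a rational. As in our reduction, a halting computation moves a probability slightly away from a known value. In his reduction, however, the walk itself executes the machine.

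The settling time of our robot is a discounted sum whose discount factor is random. For a constant discount factor, threshold objectives in Markov Decision Processes have approximation algorithms~\cite{BCFNS13,RRS14}, and exact versions are connected to the target discounted-sum problem~\cite{BHO15,RRS14}. The closest question that we know of is due to Bertrand et al.~\cite{BGRRV26}. They approximate threshold probabilities of discounted sums in Markov chains, and ask whether these are rational and can be computed exactly. We show that exact computation is impossible when several discount factors are allowed, even if the steps are independent and identically distributed. We do not settle the case of a single factor. With several factors, comparison of nondeterministic discounted-sum automata is known to be undecidable~\cite{BH23}. Quartz et al.~\cite{QSDL26} recently proved undecidability of point-to-point reachability for fractional linear maps of one rational variable. Both results concern the values of individual words. Our question concerns an average over all words, under a distribution in which every single value has probability $0$.

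Several of our tools are classical. The encoding of configurations by prime exponents is due to Minsky~\cite{Min67}, and we use it in the manner of Conway's FRACTRAN~\cite{Con87}. We turn signed weights into probabilities by perturbing a uniform distribution, as Turakainen~\cite{Tur69} did for automata. The laws that we study are perpetuities~\cite{Ver79} and self-similar measures~\cite{Hut81}, and following their Fourier transforms along geometric sequences of frequencies goes back to Erd\H{o}s~\cite{Erd39}. We are not aware of earlier work that uses this recursion to simulate a machine.

\section{Case Study: Planar robot with a deadline}\label{sec:case}
A robot starts at $(1,0)$ and travels counterclockwise around its target, the origin. It is described by finitely many rational triples $(a_i,b_i,p_i)$, where $0<a_i<1$, $b_i>0$, $p_i>0$ and $\sum_i p_i=1$. Let $\tau=\frac14\min_i b_i$. In the first three quadrants, its velocities are
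\[
(-1,1)/\tau,\qquad (-1,-1)/\tau,\qquad (1,-1)/\tau .
\]
Its actuator is faulty in the fourth quadrant. Each time it enters this quadrant, it takes the velocity
\[
(a_i,1)/(b_i-3\tau)\qquad\text{with probability }p_i,
\]
independently of all earlier choices. Throughout the paper, a \emph{robot} means a system of this form. The fault changes both the heading and the speed, whereas the robot of~\cite{DP21} has a constant speed.

A lap that starts at $(r,0)$ passes through $(0,r)$, $(-r,0)$ and $(0,-r)$, and ends at $(a_ir,0)$ after time $b_ir$. If $(A_j,B_j)$ is the pair $(a_i,b_i)$ drawn in lap $j$, the robot reaches the target at time
\begin{equation}\label{eq:T}
T=B_1+A_1B_2+A_1A_2B_3+\cdots .
\end{equation}
For instance, the triples $(\frac12,1,\frac12)$ and $(\frac12,2,\frac12)$ make $T$ uniform on $[2,4]$. Every execution of every robot converges, so its stability is never in doubt. We want to know whether it meets a deadline $t$ with probability at least $\theta$.

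\section{Preliminaries}\label{sec:prelim}
This section collects the facts that we need about perpetuities, counter machines and periodic functions. We write $\nat=\{0,1,\dots\}$ and $e(z)=\exp(2\pi\im z)$, and $\ind{\cdot}$ denotes the indicator of a condition.

\subsection{Perpetuities}
It is convenient to study the series~\eqref{eq:T} without requiring positive lap times.

\begin{definition}[Table and Perpetuity]
A \emph{table} is a finite list of rational rows $(a_i,b_i,p_i)$ with $0<a_i<1$, $p_i>0$ and $\sum_ip_i=1$. It is \emph{positive} if all $b_i>0$. A \emph{draw} is a random pair $(A,B)$ equal to $(a_i,b_i)$ with probability $p_i$. The \emph{perpetuity} of the table is
\[
X=\sum_{j\ge1}A_1\cdots A_{j-1}B_j,
\]
where the $(A_j,B_j)$ are independent draws. We write $F(x)=\Pr[X\le x]$.
\end{definition}

Separating the first draw gives
\begin{equation}\label{eq:fix}
X=B+AX',
\end{equation}
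where $X'$ has the same law as $X$ and is independent of $(A,B)$. In particular, $\Ex X=\Ex B/(1-\Ex A)$ is rational. The next lemma lists standard properties. A proof is in the Appendix.

\begin{lemma}\label{lem:basic}
Let $X$ be the perpetuity of a table, and let $t_-$ and $t_+$ be the least and the greatest of the numbers $b_i/(1-a_i)$.
\begin{enumerate}
\item[(a)] For rational $\alpha$ and $\beta$, $\alpha X+\beta$ is the perpetuity of the table with rows $(a_i,\alpha b_i+\beta(1-a_i),p_i)$.
\item[(b)] We have $t_-\le X\le t_+$, and both $t_-$ and $t_+$ are in the support of $X$.
\item[(c)] If $t_-<t_+$, then $X$ has no atoms.
\item[(d)] Given the table and a rational $x$, one can compute $F(x)$ to any prescribed precision.
\end{enumerate}
\end{lemma}

\subsection{Counter Machines}
Our machines are nondeterministic and may update several counters at once.

\begin{definition}[Counter Machine]
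A \emph{counter machine} $\mach$ has finitely many states, including $\sinit\ne\sfin$, finitely many counters, and a finite set $\Delta$ of rules. A rule $\rho=(s,Z^0,Z^+,\delta,s')$ consists of
\begin{itemize}
\item a source state $s$ and a target state $s'$,
\item disjoint sets $Z^0$ and $Z^+$ of counters,
\item an update $\delta_i\in\{-1,0,1\}$ for each counter $i$, with $\delta_i=-1$ only if $i\in Z^+$.
\end{itemize}
In every rule with source $\sinit$, the set $Z^0$ contains all counters. No rule has source $\sfin$.
\end{definition}

A configuration is a pair $\gamma=(s,v)$ of a state and a vector of counter values in $\nat$. The rule $\rho$ above is \emph{enabled} at $(s,v)$ if $v_i=0$ for $i\in Z^0$ and $v_i>0$ for $i\in Z^+$. It then leads to $\rho(\gamma)=(s',v+\delta)$. Let $r_\ell(\gamma)$ be the number of sequences of $\ell$ rules that lead from $\gamma$ to $(\sfin,0)$. Thus
\begin{equation}\label{eq:runs}
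r_0(\gamma)=\ind{\gamma=(\sfin,0)},\qquad
r_{\ell+1}(\gamma)=\sum_{\rho\text{ enabled at }\gamma}r_\ell(\rho(\gamma)).
\end{equation}
The number of \emph{accepting runs} of length $\ell$ is $r_\ell=r_\ell(\sinit,0)\le|\Delta|^\ell$. The existence of an accepting run is $\Sigma_1$-complete, already for deterministic machines~\cite{Min67}. To obtain our normal form, add a new initial state and empty the counters before halting.

To obtain a fixed robot, we need a machine whose input can be recovered from the length of its run. The following lemma, proved in the Appendix, provides one.

\begin{lemma}\label{lem:clock}
For every recursively enumerable set $E\subseteq\nat$ there is a counter machine such that, for all $j\in\nat$, we have $j\in E$ iff $r_\ell>0$ for some $\ell\equiv2^j+1\pmod{2^{j+1}}$.
\end{lemma}

\subsection{Filters and the Sawtooth Function}
A filter is the Fourier transform of a signed rational measure on a grid.

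\begin{definition}[Filter]
An \emph{$n$-filter} is a function on $\Z$ of the form
\[
\varphi(k)=\sum_{j=0}^{n-1}w_j\,e(-jk/n)
\]
with rational \emph{weights} $w_j$.
\end{definition}

Products and rational linear combinations of $n$-filters are $n$-filters, and their weights can be computed. If $d$ divides $n$, then
\[
\ind{d\mid k}=\frac1d\sum_{j=0}^{d-1}e(-jk/d)
\qquad\text{and}\qquad
\cos(2\pi k/d)=\frac{e(k/d)+e(-k/d)}2
\]
are $n$-filters. Hence so is the indicator of any Boolean combination of conditions $d\mid k$ with $d\mid n$. The weights of $\varphi$ sum to $\varphi(0)$.

The \emph{sawtooth function} is $\sigma(z)=\lfloor z\rfloor-z+\frac12$ for $z\notin\Z$, and $\sigma(z)=0$ for $z\in\Z$. For real $M\ge0$, let
\[
\sigma_M(z)=\sum_{0<|m|\le M}\frac{e(mz)}{2\pi\im m}.
\]
We use the classical facts that $\sigma_M(z)\to\sigma(z)$ for every $z$ as $M\to\infty$, and that $\sigma_M(z)$ is bounded uniformly in $M$ and $z$~\cite{Zyg59}.

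\section{Analyzing Distribution Functions of Perpetuities}\label{sec:analysis}
In this section we associate tables with a counter machine $\mach$, determine the relevant Fourier coefficients of their perpetuities, and derive an exact formula for the distribution function. The three reductions follow from this formula.

\subsection{Encoding a counter machine}
Choose distinct odd primes $g_s$ for the states and $h_i$ for the counters, and let $P$ be the product of all of them. Put
\[
g=g_{\sinit},\qquad L=8P,\qquad N=1000P+1,\qquad n=8P^2N .
\]
The \emph{code} of a configuration $\gamma=(s,v)$ is $\code\gamma=g_s\prod_ih_i^{v_i}$. A \emph{cofactor} is a positive or negative integer coprime to $2P$. In particular, $N$ is a cofactor. An integer has at most one representation as $\code\gamma u$ with $u$ a cofactor, and we think of all these integers as frequencies that represent $\gamma$.

For each rule $\rho=(s,Z^0,Z^+,\delta,s')$, define a ratio and a filter by
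\begin{align*}
a_\rho&=\frac1N\cdot\frac{g_{s'}}{g_s}\prod_ih_i^{\delta_i},\\
\varphi_\rho(k)&=\ind{k=\code\gamma u\text{ with $\rho$ enabled at $\gamma$, $u$ a cofactor, and $N\mid u$}}.
\end{align*}
The condition says that $k$ is divisible by $N$, by $g_s$ and by each $h_i$ with $i\in Z^+$, and is not divisible by $2$, by $g_s^2$, by another state prime, or by any $h_i$ with $i\in Z^0$. So $\varphi_\rho$ is an $n$-filter. When the condition holds,
\begin{equation}\label{eq:step}
a_\rho\cdot\code\gamma u=\code{\rho(\gamma)}\cdot(u/N).
\end{equation}
The factor $1/N$ makes every ratio a contraction, and each simulated step uses up one factor $N$ of the cofactor.

We add one further index $\bot$ for acceptance, with
\[
a_\bot=\frac1{g_{\sfin}N},\qquad
\varphi_\bot(k)=\ind{k=g_{\sfin}u\text{ with $u$ a cofactor}}\cdot\cos\frac{2\pi k}{g_{\sfin}L}.
\]
This is also an $n$-filter, since $g_{\sfin}L$ divides $n$. Let $I=\Delta\cup\{\bot\}$, and let $w_{\rho,j}$ be the weights of $\varphi_\rho$ for $\rho\in I$. As $\varphi_\rho(0)=0$, we have $\sum_jw_{\rho,j}=0$. Put $W=\max(1,\max_{\rho,j}|w_{\rho,j}|)$ and $\varepsilon_0=1/(2|I|nW)$. The numbers
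\begin{equation}\label{eq:mass}
\frac1{|I|n}+\varepsilon_0w_{\rho,j}\ \ge\ \frac1{2|I|n}\qquad(\rho\in I,\ 0\le j<n)
\end{equation}
then form a probability distribution.

\begin{definition}[Encoding]\label{def:enc}
Let $p\in(0,1)$ be rational. An \emph{encoding} of $\mach$ with parameter $p$ is a table whose draw has the form $(A,B)=(A,B_0+K)$, as follows.
\begin{itemize}
\item With probability $p$ the draw is a \emph{reading draw}. Then $A=g/N$, and $B_0$ is uniform on $\{j/N:0\le j<N\}$.
\item Otherwise it is a \emph{computing draw}. Then $(\rho,j)$ is chosen according to~\eqref{eq:mass}, and $A=a_\rho$, $B_0=j/n$.
\item The \emph{offset} $K$ is a random element of $\{0,\dots,11\}$, which may depend on the preceding choices.
\end{itemize}
\end{definition}

The offset does not appear in the recursion for the integer Fourier coefficients, so we are free to choose it later. Until the end of Section~\ref{sec:dist}, $X$ is the perpetuity of an encoding, and $\varepsilon=(1-p)\varepsilon_0$. Since $A\le P/N<0.001$ and $0\le B<12$,
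\begin{equation}\label{eq:bounds}
0\le X<13,\qquad 0\le AX'<0.013 .
\end{equation}
The reading draws include rows with the same $a_i$ and different $b_i$, so $X$ has no atoms by Lemma~\ref{lem:basic}(c). Also, $\varepsilon\le1/|I|$ gives $r_\ell\varepsilon^\ell\le1$.

\subsection{Analyzing the Fourier coefficients}
For real $\xi$, let $c(\xi)=\Ex\,e(-\xi X)$. If $k$ is an integer, then $e(-kK)=1$, and~\eqref{eq:fix} gives $c(k)=\Ex[e(-kB_0)\,c(Ak)]$. By Definition~\ref{def:enc}, this is
\begin{equation}\label{eq:rec}
c(k)=p\,\ind{N\mid k}\,c(gk/N)
+\sum_{\rho\in I}\Bigl(\frac{1-p}{|I|}\,\ind{n\mid k}+\varepsilon\varphi_\rho(k)\Bigr)c(a_\rho k).
\end{equation}
The terms with $\varphi_\rho$ will carry out the simulation. The first lemma shows that the other terms do not disturb it. Call a nonzero integer \emph{void} if it is even, or is divisible by $g_sg_{s'}$ for two states $s,s'$, which may be equal.

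\begin{lemma}\label{lem:void}
If $k$ is void, then $c(k)=0$.
\end{lemma}
\begin{proof}
We use induction on $|k|$. All the filters $\varphi_\rho$ vanish at $k$. If $N\mid k$, then $gk/N$ is void, because $N$ is coprime to $2P$. If $n\mid k$, then each $a_\rho k$ is a nonzero even integer, because the denominator of $a_\rho$ divides $PN$. So every term of~\eqref{eq:rec} with a nonzero coefficient involves $c$ at a void integer of smaller absolute value.\qed
\end{proof}

We next show that the coefficient at a frequency representing $\gamma$ counts the runs from $\gamma$. For an integer $u$, let
\[
\chi(u)=\ind{u\text{ is a cofactor}},\qquad
\psi(u)=\chi(u)\cos(2\pi u/L)\,c(u/N).
\]

\begin{lemma}[Simulation]\label{lem:sim}
For every configuration $\gamma$ and every cofactor $u$,
\begin{equation}\label{eq:sim}
c(\code\gamma u)=\sum_{\ell\ge0:\ N^\ell\mid u}r_\ell(\gamma)\,\varepsilon^{\ell+1}\,\psi(u/N^\ell).
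\end{equation}
Moreover, for every integer $m\ne0$,
\begin{equation}\label{eq:init}
c(gm)=\sum_{\ell\ge0:\ N^\ell\mid m}r_\ell\,\varepsilon^{\ell+1}\,\psi(m/N^\ell).
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma=(s,v)$, and apply~\eqref{eq:rec} to $k=\code\gamma u$. Since $k$ is odd, $n\nmid k$. If $N\mid k$, then $gk/N$ is divisible by $gg_s$, so the first term is $0$ by Lemma~\ref{lem:void}. The index $\bot$ contributes $\varepsilon r_0(\gamma)\psi(u)$. Using~\eqref{eq:step} for the other indices, we obtain
\[
c(\code\gamma u)=\varepsilon r_0(\gamma)\psi(u)
+\varepsilon\,\ind{N\mid u}\sum_{\rho\text{ enabled at }\gamma}c\bigl(\code{\rho(\gamma)}\,u/N\bigr).
\]
Now~\eqref{eq:sim} follows from~\eqref{eq:runs} by induction on $|u|$.

If $m$ is a cofactor, \eqref{eq:init} is the case $\gamma=(\sinit,0)$ of~\eqref{eq:sim}. Otherwise no $m/N^\ell$ is a cofactor, so the right side of~\eqref{eq:init} is $0$. If $m$ is even or divisible by a state prime, then $gm$ is void and $c(gm)=0$. In the remaining case, $gm=\code\gamma u$ with $\gamma=(\sinit,v)$, $v\ne0$, and $u$ a cofactor. No rule is enabled at this $\gamma$, so all $r_\ell(\gamma)$ are $0$, and $c(gm)=0$ by~\eqref{eq:sim}.\qed
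\end{proof}

\subsection{Analyzing the distribution function}\label{sec:dist}
The function $\psi$ involves values of $c$ at non-integers, which we do not know. We will not need them individually. They sum to the expectation of a step function of $X/N$, and we will evaluate that function only where it is constant.

A \emph{selector} is a sequence $\omega=(\omega_\ell)_{\ell\ge0}$ with entries in $\{-1,0,1\}$. Define
\[
y_\omega=250\sum_{\ell\ge0}\frac{\omega_\ell}{N^{\ell+1}},\qquad
\Gamma(\omega)=\kappa\varepsilon\sum_{\ell\ge0}\omega_\ell\,r_\ell\Bigl(\frac\varepsilon N\Bigr)^{\ell},\qquad
\kappa=\frac12\prod_{\substack{q\mid2P\\q\text{ prime}}}\Bigl(1-\frac1q\Bigr).
\]
Here $\kappa>0$, and $y_\omega$ is rational when $\omega$ is periodic. The next lemma says that the digits of $y_\omega$ select which lengths of runs are counted, and with what sign.

\begin{lemma}\label{lem:saw}
If $y-y_\omega\in\Z$, then $\Ex\,\sigma(y-gX)=\Gamma(\omega)$. If $\mach$ has no accepting run, then $\Ex\,\sigma(y-gX)=0$ for every real $y$.
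\end{lemma}
\begin{proof}
Let $\mu$ be the M\"obius function, so that $\chi(u)=\sum_{d\mid2P}\mu(d)\ind{d\mid u}$. Put
\begin{align*}
G_M(z)&=\sum_{0<|u|\le M}\chi(u)\frac{e(uz)}{2\pi\im u}
=\sum_{d\mid2P}\frac{\mu(d)}d\,\sigma_{M/d}(dz),\\
H_M(z)&=\sum_{0<|u|\le M}\chi(u)\cos\frac{2\pi u}L\cdot\frac{e(uz)}{2\pi\im u}
=\frac{G_M(z+1/L)+G_M(z-1/L)}2 .
\end{align*}
These functions are bounded uniformly in $M$ and $z$. As $M\to\infty$, they converge pointwise to
\[
G(z)=\sum_{d\mid2P}\frac{\mu(d)}d\,\sigma(dz),\qquad
H(z)=\frac{G(z+1/L)+G(z-1/L)}2 .
\]
For any real $y$, we insert~\eqref{eq:init} and write $m=N^\ell u$ to get
\begin{align*}
\Ex\,\sigma_M(y-gX)
&=\sum_{0<|m|\le M}\frac{e(my)\,c(gm)}{2\pi\im m}\\
&=\varepsilon\sum_{\ell\ge0}r_\ell\Bigl(\frac\varepsilon N\Bigr)^{\ell}
\sum_{0<|u|\le M/N^\ell}\frac{e(uN^\ell y)\,\psi(u)}{2\pi\im u}\\
&=\varepsilon\sum_{\ell\ge0}r_\ell\Bigl(\frac\varepsilon N\Bigr)^{\ell}\,
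\Ex\,H_{M/N^\ell}(N^\ell y-X/N).
\end{align*}
Since $r_\ell(\varepsilon/N)^\ell\le N^{-\ell}$, dominated convergence gives
\begin{equation}\label{eq:saw}
\Ex\,\sigma(y-gX)=\varepsilon\sum_{\ell\ge0}r_\ell\Bigl(\frac\varepsilon N\Bigr)^{\ell}\,\Ex\,H(N^\ell y-X/N).
\end{equation}
This proves the second claim.

For the first claim, we evaluate $H$ near $0$. If $0<z<1/(2P)=4/L$, then $\sigma(dz)=\frac12-dz$ for all $d\mid2P$. As $\sum_{d\mid2P}\mu(d)=0$, we get $G(z)=\kappa$ on this interval. The function $G$ is odd and has period $1$. Hence $H$ has period $1$, and
\begin{equation}\label{eq:H}
H(z)=\eta\kappa\qquad\text{if }\eta\in\{-1,0,1\}\text{ and }|z-2\eta/L|<1/L .
\end{equation}
Suppose $y-y_\omega\in\Z$. Modulo $1$, the number $N^\ell y$ equals $250\,\omega_\ell/N$ plus a tail of absolute value at most $250/(N(N-1))$. Furthermore, $2/L=250/(N-1)$ differs from $250/N$ by $250/(N(N-1))$. So $N^\ell y$ is within $1/N$ of $2\omega_\ell/L$ modulo $1$. By~\eqref{eq:bounds}, $N^\ell y-X/N$ is always within $14/N<1/L$ of $2\omega_\ell/L$ modulo $1$. Thus $H(N^\ell y-X/N)=\omega_\ell\kappa$ by~\eqref{eq:H}, and~\eqref{eq:saw} equals $\Gamma(\omega)$.\qed
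\end{proof}

We now use the offsets to separate the two kinds of draws. An encoding has \emph{width} $\nu\in\{1,2\}$ if $K\ge1$ in computing draws, while in reading draws $K$ is uniform on $\{0,\dots,\nu-1\}$ and independent of $B_0$. Put
\[
x_*=\frac{g\,\Ex X-\frac12}N,\qquad x_\omega=\frac{750P+y_\omega}N .
\]
We have $|x_*|<0.013$. Since $|y_\omega|<1$ and $P\ge15$, we also have $0.749<x_\omega<0.751$. The point $x_\omega$ depends neither on $p$ nor on the offsets.

\begin{theorem}\label{thm:formula}
For an encoding of width $\nu$, let $\Lambda(x)=\frac p\nu(x-x_*)$.
\begin{enumerate}
\item For every selector $\omega$, we have $F(x_\omega)=\Lambda(x_\omega)+\frac p{\nu N}\,\Gamma(\omega)$.
\item If $\mach$ has no accepting run, then $F(x)\ge\Lambda(x)$ for all $x<\nu$, with equality for $0.013\le x<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
If the first draw is a reading draw, then $X=(J+gX')/N$, where $J$ is uniform on $\{0,\dots,\nu N-1\}$ and independent of $X'$. Let $x<\nu$. Since $Nx-gX'<\nu N$, the number of values of $J$ for which $X\le x$ is
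\[
\max\bigl(0,\lfloor Nx-gX'\rfloor+1\bigr).
\]
Discarding the computing draws and the maximum with $0$ gives
\begin{equation}\label{eq:read}
F(x)\ge\frac p{\nu N}\,\Ex\bigl[\lfloor Nx-gX\rfloor+1\bigr]
=\Lambda(x)+\frac p{\nu N}\,\Ex\,\sigma(Nx-gX).
\end{equation}
The last step uses $\lfloor z\rfloor+1=z+\frac12+\sigma(z)$ for $z\notin\Z$, and the absence of atoms.

If $0.013\le x<1$, nothing has been discarded. Indeed, $Nx-gX'\ge0$ by~\eqref{eq:bounds}, and a computing first draw forces $X\ge1$. So~\eqref{eq:read} is an equality for these $x$. Both claims now follow from Lemma~\ref{lem:saw}.\qed
\end{proof}

\subsection{Computability}\label{sec:comp}
We apply Theorem~\ref{thm:formula} with three choices of the free parameters. In the first, the offsets tune the mean of $X$ so that the line $\Lambda$ meets a prescribed threshold.

\begin{proposition}\label{prop:threshold}
Given $\mach$, a rational $\theta\in(0,1)$ and a sign $\eta\in\{-1,1\}$, one can compute a table and a rational $x$ such that $F(x)=\theta$ if $\mach$ has no accepting run, and $\eta\,(F(x)-\theta)>0$ otherwise.
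\end{proposition}
\begin{proof}
Suppose first that $\theta\le\frac12$. Take the constant selector $\omega_\ell=\eta$, the point $x=x_\omega$, and
\[
p=\frac{\theta}{x_\omega-(3g-\frac12)/N}.
\]
The denominator exceeds $0.74$, so $0<p<0.7$. This fixes the law of $(A,B_0)$. The rational number
\[
\bar K=\frac{3(1-\Ex A)-\Ex B_0}{1-p}
\]
lies in $(1,10)$, as its numerator lies in $(1,3)$ and its denominator in $(0.3,1)$. Let $K=0$ in reading draws. In computing draws, let $K$ take the values $1$ and $11$ with mean $\bar K$. This is an encoding of width $1$ with $\Ex B=3(1-\Ex A)$, so $\Ex X=3$ and $\Lambda(x_\omega)=\theta$. By Theorem~\ref{thm:formula},
\begin{equation}\label{eq:value}
F(x)=\theta+\eta\,\frac{p\kappa\varepsilon}N\sum_{\ell\ge0}r_\ell\Bigl(\frac\varepsilon N\Bigr)^{\ell},
\end{equation}
as required.

If $\theta>\frac12$, apply this construction to $1-\theta$ and $-\eta$, and replace $X$ and $x$ by $-X$ and $-x$ using Lemma~\ref{lem:basic}(a). Since $X$ has no atoms, $\Pr[-X\le-x]=1-F(x)$.\qed
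\end{proof}

In the second reduction the table is fixed, and the input enters through the selector.

\begin{proposition}\label{prop:fixed}
There are a table and computable sequences of rationals $t_j$ and $\theta_j\in(0,1)$ such that $\{j\in\nat:F(t_j)\ge\theta_j\}$ is undecidable.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:clock} to an undecidable recursively enumerable set $E$, and fix an encoding of width $1$ of the resulting machine. Given $j$, let $\omega_\ell=-1$ if $\ell\equiv2^j+1\pmod{2^{j+1}}$, and $\omega_\ell=0$ otherwise. This selector is periodic, so $t_j=x_\omega$ and $\theta_j=\Lambda(x_\omega)\in(0,1)$ are rationals computable from $j$. We have $\Gamma(\omega)<0$ if $j\in E$, and $\Gamma(\omega)=0$ otherwise. By Theorem~\ref{thm:formula}, $F(t_j)\ge\theta_j$ iff $j\notin E$.\qed
\end{proof}

In the third reduction, the line $\Lambda$ is realized by a second table.

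\begin{proposition}\label{prop:dom}
Given $\mach$, one can compute two tables, the second with two rows, whose distribution functions satisfy $F_1\ge F_2$ on $\real$ iff $\mach$ has no accepting run.
\end{proposition}
\begin{proof}
The first table is the encoding of width $2$ with $p=\frac18$ and with $K=1$ in computing draws. Then $\Lambda(x)=(x-x_*)/16$ and $X<2.013$. The rows $(\frac12,0,\frac12)$ and $(\frac12,\frac12,\frac12)$ give the uniform law on $[0,1]$. By Lemma~\ref{lem:basic}(a), we can therefore take a second table whose perpetuity is uniform on $[x_*,x_*+16]$. Thus $F_2=\min(1,\max(0,\Lambda))$.

If $\mach$ has an accepting run, the constant selector $\omega_\ell=-1$ gives $F_1(x_\omega)<\Lambda(x_\omega)=F_2(x_\omega)$.

Suppose it has none. For $x<2$, Theorem~\ref{thm:formula} gives $F_1(x)\ge\max(0,\Lambda(x))\ge F_2(x)$. For $x>3$, we have $F_1(x)=1$. Finally, let $2\le x\le3$. A computing first draw with $B_0<\frac12$ forces $X<2$, and by~\eqref{eq:mass} such a draw has probability at least $\frac78\cdot\frac14$. Hence $F_1(x)\ge\frac7{32}>\frac{3.013}{16}\ge F_2(x)$.\qed
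\end{proof}

\begin{remark}
If $\mach$ is deterministic, the sum in~\eqref{eq:value} has at most one nonzero term. So $F(x)$ cannot be computed exactly even under the promise that it is rational. In the language of~\cite{Hut81}, the laws of our perpetuities are self-similar measures on the line, with rational data and several positive contraction ratios. The three propositions are therefore also undecidability results for the distribution functions of such measures.
\end{remark}

\section{Probabilistic Piecewise Constant Derivative Systems}\label{sec:ppcd}
We now recall the model of~\cite{DP21}, realize perpetuities as settling times, and state the main theorem.

\subsection{Formal Definition of Settling Time}
We need only the planar case, with rational data.

\begin{definition}[Planar $\ppcd$~\cite{DP21}]
A rational planar $\ppcd$ has a finite set of locations. Each location $q$ has
\begin{itemize}
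\item an invariant, which is a rational polyhedral cone in $\real^2$,
\item a rational flow vector,
\item for some facets $f$ of its invariant, a rational probability distribution on the locations whose invariants contain $f$.
\end{itemize}
An initial location and a rational initial point on a facet of its invariant are also given.
\end{definition}

In one transition, the point moves with the flow vector of the current location until it next meets a facet of the invariant. A new location is then drawn from the distribution of that facet, and the point is not reset. The system is \emph{absolutely stable} if the point tends to the origin along every execution. The \emph{quotient} is the finite Markov chain that records the location and the facet after each transition. We restrict it to its reachable states.

\begin{definition}[Settling Time]
The \emph{settling time} $T$ of an execution that tends to the origin is the sum of the durations of its transitions.
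\end{definition}

A robot of Section~\ref{sec:case} is a planar $\ppcd$ with one location for each of the first three quadrants, and one location for each row of a positive table in the fourth. A lap that starts at $(r,0)$ stays within distance $r$ of the origin and multiplies $r$ by at most $\max_ia_i<1$. So the robot is absolutely stable, and by~\eqref{eq:T} its settling time is the perpetuity of its table.

The quotient of a robot has period $4$, and the speeds of a robot vary. The next lemma, proved in the Appendix, removes both features at the price of overlapping invariants.

\begin{lemma}\label{lem:unit}
From a table with all $b_i\ge2$, one can compute an absolutely stable rational planar $\ppcd$ whose flow vectors have Euclidean length $1$, whose quotient is irreducible and aperiodic, and whose settling time is the perpetuity of the table.
\end{lemma}

\subsection{Deadline Analysis of Planar $\ppcd$}
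We first record which deadline questions have algorithms.

\begin{proposition}\label{prop:upper}
Given a robot and a rational $t$, one can decide whether $\Pr[T\le t]>0$, decide whether $\Pr[T\le t]=1$, and compute $\Pr[T\le t]$ to any prescribed precision.
\end{proposition}
\begin{proof}
We use Lemma~\ref{lem:basic}. If $t_-=t_+$, then $T$ equals this constant. Otherwise, the probability is positive iff $t>t_-$, and is $1$ iff $t\ge t_+$. The last claim is part~(d) of the lemma.\qed
\end{proof}

The main theorem shows that no threshold strictly between $0$ and $1$ can be handled exactly.

\begin{theorem}\label{thm:main}
The following hold for the robots of Section~\ref{sec:case}, which are absolutely stable rational planar $\ppcd$.
\begin{enumerate}
\item Fix a rational $\theta\in(0,1)$. Given a robot, deciding whether $\Pr[T\le1]\ge\theta$ is $\Pi_1$-complete, and deciding whether $\Pr[T\le1]>\theta$ is $\Sigma_1$-complete.
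\item There is a fixed robot for which it is undecidable, given rationals $t$ and $\theta$, whether $\Pr[T\le t]\ge\theta$.
\item Given two robots, deciding whether $\Pr[T_1\le t]\ge\Pr[T_2\le t]$ for all real $t$ is $\Pi_1$-complete. This holds even if the second robot has only two velocities in the fourth quadrant.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(a), if $X$ is a perpetuity, then $X+\beta$ is the perpetuity of a positive table for every rational $\beta>-t_-$. So $X+\beta$ and all its positive rational multiples are settling times of robots that we can compute.

For the first claim, take $X$ and $x$ from Proposition~\ref{prop:threshold}, and choose a rational $\beta>\max(-t_-,-x)$. The robot with $T=(X+\beta)/(x+\beta)$ satisfies $\Pr[T\le1]=F(x)$. With $\eta=-1$, this is at least $\theta$ iff $\mach$ has no accepting run. With $\eta=1$, it exceeds $\theta$ iff $\mach$ has an accepting run. For the second claim, translate the perpetuity and the points $t_j$ of Proposition~\ref{prop:fixed} by one sufficiently large $\beta$. For the third, translate both perpetuities of Proposition~\ref{prop:dom} by the same sufficiently large $\beta$.

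It remains to prove the upper bounds. By Proposition~\ref{prop:upper}, strict inequalities between the probabilities at rational deadlines and rational thresholds are semidecidable, and so are strict inequalities between two such probabilities. This settles the first claim. If the inequality in the third claim fails at a real $t$, then it fails at a rational $t$ by right continuity. So its failure is semidecidable.\qed
\end{proof}

Finally, the hypotheses under which~\cite{DP21} decides almost sure stability do not help with deadlines.

\begin{corollary}\label{cor:unit}
Consider absolutely stable rational planar $\ppcd$ with unit Euclidean speed, possibly overlapping invariants, and an irreducible and aperiodic quotient. The three problems of Theorem~\ref{thm:main} are undecidable for this class, where in the first problem the deadline is part of the input, and in the third the number of velocities is not restricted.
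\end{corollary}
\begin{proof}
In each reduction, multiply the settling times and the deadlines by a common integer so that all $b_i\ge2$. Then apply Lemma~\ref{lem:unit}.\qed
\end{proof}

\section{Conclusion}\label{sec:conc}
We have shown that exact analysis of planar $\ppcd$ does not extend from stability to the probability of meeting a deadline. The obstacle is present in absolutely stable systems whose only randomness is one independent choice per lap. For our robots, the probability can be approximated and can be compared with $0$ and $1$, but it cannot be compared exactly with any fixed rational in between.

Two restricted cases remain open. Our construction uses several headings, and it does not apply when only the speed is faulty. That case has a single discount factor and belongs to the question raised in~\cite{BGRRV26}. In addition, our unit speed systems use overlapping cones. We do not know whether deadlines are decidable for a robot of constant speed that draws its headings independently in the four quadrants.

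\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:basic}}
We prove the four elementary properties of a perpetuity in order.
\begin{proof}
The series $\sum_{j\ge1}A_1\cdots A_{j-1}(1-A_j)$ telescopes to $1$, which gives~(a). It also shows that $X$ is a convex combination of the numbers $B_j/(1-A_j)$, so $t_-\le X\le t_+$. If the first $m$ draws all use row $i$, then $X$ is within $a_i^m(t_+-t_-)$ of $b_i/(1-a_i)$. This event has positive probability, which gives~(b).

For~(c), suppose that $X$ has an atom, and let $S$ be the finite nonempty set of atoms of greatest mass. By~\eqref{eq:fix},
\[
\Pr[X=x]=\sum_ip_i\Pr[X=(x-b_i)/a_i].
\]
So each map $x\mapsto(x-b_i)/a_i$ sends $S$ into $S$. These maps strictly expand distances. Hence $S$ is a single point fixed by all of them, and $t_-=t_+$.

For~(d), the case $t_-=t_+$ is immediate. Otherwise, let $X_m$ be the sum of the first $m$ terms of $X$. Then $|X-X_m|\le\zeta_m$, where $\zeta_m=(\max_ia_i)^m\max(|t_-|,|t_+|)$. Therefore
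\begin{align*}
F(x-2\zeta_m)\le\Pr[X_m\le x-\zeta_m]&\le F(x)\\
&\le\Pr[X_m\le x+\zeta_m]\le F(x+2\zeta_m).
\end{align*}
The two probabilities involving $X_m$ are computable rationals. Their difference tends to $0$, since $F$ is continuous by~(c). We increase $m$ until the difference is below the prescribed precision.\qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:clock}}
The machine guesses an input $m$, and then spends exactly $2m$ steps on each step of a machine for $E$.
\begin{proof}
By the universality of counter machines~\cite{Min67}, there is a deterministic counter program $U$, with start state $s_0$ and halting state $s_h$, that behaves as follows. Started with $m\ge1$ in its first counter and $0$ in the others, it reaches $s_h$ iff $m=2^j$ for some $j\in E$, and in that case all its counters are then $0$.

Our machine has the counters of $U$ and two more, $c_1$ and $c_2$. Its states are $\sinit$, $\sfin$, a state $\mathit{load}$, and the pairs $(s,1)$ and $(s,2)$ for the states $s$ of $U$. It has the following rules.
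\begin{itemize}
\item From $\sinit$, with all counters $0$, increment the first counter of $U$ and go to $\mathit{load}$.
\item At $\mathit{load}$, either increment both that counter and $c_1$ and stay, or go to $(s_0,1)$.
\item At $(s,1)$, if $c_1>0$, decrement $c_1$, increment $c_2$ and stay. If $c_1=0$, go to $(s,2)$.
\item At $(s,2)$ with $s\ne s_h$, if $c_2>0$, decrement $c_2$, increment $c_1$ and stay. If $c_2=0$, apply the enabled rule of $U$, say with target $s'$, and go to $(s',1)$.
\item At $(s_h,2)$, if $c_2>0$, decrement $c_2$ and stay. If $c_2=0$, go to $\sfin$.
\end{itemize}
The only choice is when to leave $\mathit{load}$. For each $m\ge1$, one run enters $(s_0,1)$ after $m+1$ steps with input $m$ and $c_1=m-1$. From then on, each visit to a state $(s,1)$ or $(s,2)$ takes $m-1$ loops and one exit step. This run is accepting iff $U$ halts on $m$. If $U$ halts after $k$ steps, the run has length
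\[
\ell=m+1+2m(k+1)=1+m(2k+3).
\]
In that case $m=2^j$ with $j\in E$, and $\ell-1$ is an odd multiple of $2^j$. So $\ell\equiv2^{j'}+1\pmod{2^{j'+1}}$ holds exactly for $j'=j$.\qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:unit}}
We replace each lap by two excursions from the positive horizontal axis.
\begin{proof}
Let $0<a\le1$ and $d\ge1$ be rational, and put
\[
y=\frac{d^2-(1-a)^2}{2d}.
\]
Then $0<y<d$ and $(d-y)^2=(1-a)^2+y^2$. An \emph{$(a,d)$-excursion} consists of two locations, visited in order, whose invariant is the cone spanned by $(1,0)$ and $(1,y)$. Their flow vectors are the rational unit vectors
\[
(0,1)\qquad\text{and}\qquad\frac{(a-1,\,-y)}{d-y}.
\]
The first location takes $(r,0)$ to $(r,ry)$ in time $ry$. The second takes $(r,ry)$ to $(ar,0)$ in time $r(d-y)$. The excursion thus lasts $dr$.

The system starts at $(1,0)$. Each lap begins with the same $(1,1)$-excursion, and continues with an $(a_i,b_i-1)$-excursion chosen with probability $p_i$. A lap from $(r,0)$ lasts $b_ir$, ends at $(a_ir,0)$, and stays within a fixed multiple of $r$ from the origin. So the system is absolutely stable, and its settling time is the perpetuity of the table.

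To make the quotient aperiodic, consider the descent from $(r,r/2)$ to $(r,0)$ in the $(1,1)$-excursion. With probability $\frac12$, we perform it using two new locations with the same flow vector $(0,-1)$, whose invariants are obtained by cutting the cone along the ray through $(1,\frac14)$. The trajectories do not change. Every reachable state of the quotient lies on a cycle through the initial state, and there are such cycles with $4$ and with $5$ transitions. Hence the quotient is irreducible and aperiodic.\qed
\end{proof}

\end{document}
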